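\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Closest Tight $p$-Frames and Minimizing Movements\\ of the Tightness Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Keywords:} tight $p$-frames, spherical designs, Wasserstein distance, minimizing movements, concentration of measure

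\begin{abstract}
Descent on the tightness potential has been observed to carry a frame to the closest tight frame. We ask whether this persists for the potentials of even order $p$, where a closest tight $p$-frame has no known formula and may have more vectors than the frame it approximates. For $N$ random unit vectors in $\R^d$ the geometry changes at $N\asymp d^{p-1}$. Far below this size, no tight $p$-frame is appreciably correlated with the sample. Above it, the closest tight $p$-frame is unique and again consists of $N$ equally weighted vectors. Far above it, the squared distance is asymptotic to $d^{p-1}/(p\cdot p!\,N)$, and the minimizing movement scheme reaches the closest frame up to a vanishing relative error. For small step sizes, and for the gradient flow, this last statement is proved with an extra factor $\log^2 d$ in $N$.
\end{abstract}

\section{Introduction}

For an even integer $p\ge2$ and a probability measure $\mu$ on the unit sphere $\Sp$ of $\R^d$, the tightness potential of order $p$ is
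$$TP_p(\mu)=\iint\ip{x}{y}^p\,d\mu(x)\,d\mu(y)-\frac{(p-1)!!}{d(d+2)\cdots(d+p-2)}.$$
It is nonnegative, and its zero set $\cT_p$ consists of the tight probabilistic $p$-frames on $\Sp$ \cite{EO1}. Wickman and Okoudjou \cite{WO} introduced the tightness potential for $p=2$, with no constraint on the norms, and built its gradient flow from the minimizing movement scheme. They remarked that in practice the resulting algorithm returns the tight frame closest to its input. They also proposed the method for larger even $p$, and singled out the relation between the dimension and the number of vectors as the difficulty there. Together these remarks suggest the following question.

\begin{quote}
\emph{When is the closest tight $p$-frame to a frame of $N$ vectors again a frame of $N$ vectors, and does the scheme find it?}
\end{quote}

We answer it for typical frames in high dimension. Let $\mu_X$ be the empirical measure of $N$ independent uniform unit vectors, let $\dist$ denote $2$-Wasserstein distance, and put
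$$\alpha=N/d^{p-1}.$$
The following statements hold with high probability, with $C$ depending only on $p$.
\begin{enumerate}
\item If $\alpha\to0$, then $\dist(\mu_X,\cT_p)^2\to2$, its largest possible value (Theorem~\ref{far}).
\item If $\alpha\ge C$, the closest element of $\cT_p$ is unique and has exactly $N$ atoms of equal weight. Each lies within $C\alpha^{-1/2}$ of the corresponding sample point (Theorem~\ref{closest}).
\item If $d\to\infty$ and $\alpha\to\infty$, then $\dist(\mu_X,\cT_p)^2\sim 1/(p\cdot p!\,\alpha)$. For step sizes $\tau\ge d^p$ the scheme converges to a tight $p$-frame whose distance from the closest one is $o(\dist(\mu_X,\cT_p))$. If $\alpha/\log^2d\to\infty$, this holds for every step size and for the gradient flow (Theorem~\ref{main}, our main result).
\end{enumerate}

Earlier work on closest tight frames concerns $p=2$. With free norms, the closest Parseval probabilistic frame is the canonical one \cite{CO}; see also \cite{CS}. For unit norms the problem is posed in \cite[Problem 1]{EO2}, where it is noted that the Wasserstein distance allows the cardinality to change. Its fixed-cardinality version is the Paulsen problem, which is studied for random frames in \cite{KLR}. In statistics, Blanchet, Kang and Murthy \cite{BKM} found the limit law of the transport cost from an empirical measure to a fixed finite set of moment constraints. In our setting the number of constraints is of order $d^p$ and can far exceed $N$. On the dynamical side, Lin and Rigollet \cite{LR} proved that the energy tends to its minimum along the flows of a class of potentials containing $TP_p$. Their initial measures have densities, which excludes finite frames.

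The scale $d^{p-1}$ is the one at which there are as many unknowns as moment equations \cite{Wom}. It appears in Dillon's construction of weighted designs \cite{Dil}, and as the size needed for linearized, or ``lazy'', training of tensor decompositions \cite{WWLMG}. Oymak and Soltanolkotabi \cite{OS} showed that descent finds a nearly closest solution when the linearized equations are well conditioned on a whole ball around the starting point. That hypothesis fails here if $N\ll d^p$. Indeed, pushing the vectors into a hyperplane costs about $d^{-1/2}$ and makes the linearization singular, whereas the distance to be travelled is about $\alpha^{-1/2}$.

We use symmetry instead. We restrict the dual variable of each step to a small ball in the supremum norm. The restricted step is a globally Lipschitz map which commutes with rotations. Its output therefore consists of uniformly distributed vectors which, although dependent, still satisfy concentration of measure. This is enough to show that the restriction is almost never active.

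\subsection{Tight probabilistic $p$-frames}\label{s:frames}

Throughout, $p$ is fixed and $d\ge2$. Positive constants $c,C$ depend only on $p$, and $c_\eps,C_\eps$ only on $p$ and $\eps$. We write $\sigma$ for the uniform probability measure on $\Sp$, $\nabla$ and $\Delta$ for the spherical gradient and Laplacian, and $\|\cdot\|_\infty$ for the supremum norm on $\Sp$. A \emph{form} is a homogeneous polynomial. For $X,Y\in\Sp^N$ we put $\mu_X=\frac1N\sum\delta_{x_i}$ and $\|X-Y\|^2=\sum|x_i-y_i|^2$.

A probability measure $\mu$ is a tight $p$-frame if $\int\ip{x}{y}^pd\mu(x)$ is a positive multiple of $|y|^p$. Let $\cH_\ell$ be the space of spherical harmonics of degree $\ell$. It has a reproducing kernel $Z_\ell$ in $L^2(\sigma)$, and $-\Delta$ acts on it by $\omega_\ell=\ell(\ell+d-2)$. The forms of degree $p$ with mean zero restrict to the space $\cH=\cH_2\oplus\cH_4\oplus\dots\oplus\cH_p$. The Funk--Hecke formula \cite{DX} gives
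$$K(x,y):=\ip{x}{y}^p-b_0=\sum_{\ell=2,4,\dots,p}b_\ell Z_\ell(x,y),\qquad b_\ell=\frac{p!}{(p-\ell)!!\;d(d+2)\cdots(d+p+\ell-2)}.$$
Thus $K$ is the reproducing kernel of $\cH$ for the inner product $\ip{V}{W}_K=\sum b_\ell^{-1}\int V_\ell W_\ell\,d\sigma$, where $V_\ell$ is the component of $V$ in $\cH_\ell$. Put $U_\mu=\int K(x,\cdot)\,d\mu(x)$ and $U_X=U_{\mu_X}$. Then
$$\ip{V}{U_\mu}_K=\int V\,d\mu\quad(V\in\cH),\qquad TP_p(\mu)=\|U_\mu\|_K^2\le1,$$
and $\mu\in\cT_p$ if and only if $U_\mu=0$.

Let $\lambda=\min\{b_\ell\omega_\ell:\ell=2,4,\dots,p\}$, so that $cd^{1-p}\le\lambda\le Cd^{1-p}$. For large $d$ the minimum is attained at $\ell=p$, and $\lambda\sim p\cdot p!\,d^{1-p}$. Since $K(x,x)\le1$,
\begin{equation}\label{norms}
\|V\|_\infty\le\|V\|_K\le\lambda^{-1/2}\|\nabla V\|_{L^2(\sigma)}\qquad(V\in\cH).
\end{equation}

\begin{lemma}\label{bern}
For $V\in\cH$ and $x,y\in\Sp$ we have $|\nabla V(x)|\le p\|V\|_\infty$, $|\Delta V(x)|\le dp^2\|V\|_\infty$, and
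\begin{align*}
|\nabla V(x)-\nabla V(y)|&\le3p^2\|V\|_\infty|x-y|,\\
|V(y)-V(x)-\ip{\nabla V(x)}{y-x}|&\le3p^2\|V\|_\infty|x-y|^2.
\end{align*}
\end{lemma}
\begin{proof}
On a great circle $V$ is a trigonometric polynomial of degree at most $p$, so Bernstein's inequality gives the first two bounds. For the third, apply the same inequality to $\ip{\nabla V}{e}$ with $|e|=1$, which has degree at most $p+1$, and use that an arc is at most $\pi/2$ times its chord. For the last, write $y=x\cos t+e\sin t$ with $e\perp x$ and $0\le t\le\pi$, and let $u(s)=V(x\cos s+e\sin s)$. The left side is $|u(t)-u(0)-u'(0)\sin t|$, which is at most $(p^2t^2/2+p(t-\sin t))\|V\|_\infty\le p^2t^2\|V\|_\infty$.
\end{proof}

\subsection{The Wasserstein distance and the minimizing movement scheme}

As usual, $W_2^2(\mu,\nu)$ is the minimum of $\int|x-z|^2d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$, and $\dist(\mu,\cT_p)=\min_{\nu\in\cT_p}W_2(\mu,\nu)$. Coupling $\mu$ independently with $\sigma\in\cT_p$ shows that $\dist(\mu,\cT_p)^2\le2$.

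\begin{definition}[\cite{JKO,AGS}]
For $\tau>0$, the minimizing movement scheme starts from $M^0=\mu_X$ and chooses $M^n$ to minimize
$$\frac1{2\tau}W_2^2(M^{n-1},\nu)+\frac12TP_p(\nu)$$
over all probability measures $\nu$ on $\Sp$. By the case $\tau=0$ we mean the gradient flow
\begin{equation}\label{flow}
\dot x_i(t)=-\nabla U_{X(t)}(x_i(t)),\qquad X(0)=X.
\end{equation}
\end{definition}

The next two remarks explain why we work on the sphere and why the answer is asymptotic.

\begin{remark}
For $p\ge4$ and free norms, the $W_2$-distance from $\mu_X$ to the tight $p$-frames is zero. Let $h\in\cH$ represent $V\mapsto\int V d\mu_X$ in $L^2(\sigma)$, and let $t>\|h\|_\infty$. Dilate $(1-h/t)\sigma$ to radius $R$ and call the result $\nu_R$. Then $(1-s)\mu_X+s\nu_R$ is tight when $sR^p=(1-s)t$, and its squared distance from $\mu_X$ is $O(s^{1-2/p})$ as $s\to0$.
\end{remark}

\begin{remark}
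Even in the setting of \cite{WO}, the limit of the flow need not be exactly the closest tight frame. Let $S=\int xx^\top d\mu$, $M=\tr S$ and $q=\tr(S^2)/M^2$. Their velocity field is $-4Tx$ with $T=S/M-\frac12(q+\frac1d)I$, so $\dot S=-8TS$. Hence $(\log M)'=-4(q-\frac1d)$ and $(\log\det S)'=4d(q-\frac1d)$, and $M(\det S)^{1/d}$ is conserved. Starting from $S=\mathrm{diag}(1,9)$, a tight limit has frame bound $\sqrt{15}$. The closest tight frame has bound $(\frac12\tr S^{1/2})^2=4$.
\end{remark}

\subsection{Concentration of measure}

In probabilistic statements, $X$ has law $\sigma^{\otimes N}$. The logarithmic Sobolev inequality on the sphere \cite{MW}, tensorization and Herbst's argument \cite[Chapter 5]{Led} show that every $L$-Lipschitz function $f:\Sp^N\to\R$ satisfies
\begin{equation}\label{conc}
\Prob(|f-\E f|\ge u)\le2e^{-du^2/(4L^2)},\qquad\operatorname{Var}f\le2L^2/d.
\end{equation}
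We also use, for $z\in\Sp$ and forms $F$ of degree $p$, the bounds
\begin{equation}\label{moments}
\int\ip{x}{z}^{2j}d\sigma(x)\le(2j-1)!!\,d^{-j},\qquad\int F^4d\sigma\le9^p\Big(\int F^2d\sigma\Big)^2.
\end{equation}
The second follows from the same inequality for a Gaussian vector $g$ \cite[Theorem 5.10]{Jan}, using polar coordinates and $\E|g|^{4p}\ge(\E|g|^{2p})^2$. Finally, for $0<\beta\le1$, the unit sphere of an $n$-dimensional normed space has a $\beta$-net with at most $(3/\beta)^n$ points.

\subsection{Outline of the paper}

Section~\ref{s:step} defines the restricted step, and Section~\ref{s:images} proves the estimates we need for Lipschitz images of a random frame. We locate the closest tight $p$-frame in Section~\ref{s:closest} and prove convergence of the scheme in Section~\ref{s:scheme}. Section~\ref{s:main} compares the two and contains the main result. Section~\ref{s:end} records a consequence for designs and what remains open.

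\section{Descent to the Closest Tight $p$-Frame}

\subsection{A restricted step}\label{s:step}

Let $\kappa_0=1/(16p^2)$. For $0<\kappa\le\kappa_0$ put
$$B_\kappa=\{V\in\cH:\|V\|_\infty\le\kappa\},\qquad\theta=8p^2\kappa\le\tfrac12.$$
A potential in $B_\kappa$ is too weak to split an atom.

\begin{lemma}\label{prox}
Let $V\in B_\kappa$ and $x\in\Sp$. The function $f(z)=\frac12|x-z|^2+V(z)$ has a unique minimizer $y=J_Vx$ on $\Sp$, and
\begin{gather}
\nabla V(y)=x-\ip{x}{y}y,\qquad|\nabla V(y)|\le|x-y|\le2p\|V\|_\infty,\label{euler}\\
f(z)\ge f(y)+\tfrac{1-\theta}2|z-y|^2\qquad(z\in\Sp).\label{strong}
\end{gather}
The map $J_V$ is injective and odd.
\end{lemma}
\begin{proof}
Let $y$ be a minimizer and $\rho=\ip{x}{y}$. The identity in \eqref{euler} is the first-order condition. From $f(y)\le f(x)$ we get $\rho\ge1-2\kappa>0$. Hence $|\nabla V(y)|\le|x-y|\le\sqrt2\,|\nabla V(y)|$, and Lemma~\ref{bern} completes \eqref{euler}. Substituting $x=\rho y+\nabla V(y)$ gives
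$$f(z)-f(y)=\tfrac\rho2|z-y|^2+V(z)-V(y)-\ip{\nabla V(y)}{z-y}\ge\big(\tfrac12-\kappa-3p^2\kappa\big)|z-y|^2.$$
This proves \eqref{strong} and uniqueness. Since $\rho=(1-|\nabla V(y)|^2)^{1/2}$, the point $y$ determines $x$. The map is odd because $V$ is even.
\end{proof}

\begin{definition}
Let $0<\tau\le\infty$ and $X\in\Sp^N$. A \emph{multiplier} for $X$ is a maximizer over $B_\kappa$ of
$$D(V)=\frac1N\sum_i\min_{z\in\Sp}\Big(\tfrac12|x_i-z|^2+V(z)\Big)-\frac1{2\tau}\|V\|_K^2,$$
where $1/\infty=0$. The \emph{restricted step} takes $X$ to $Y=(J_Vx_1,\dots,J_Vx_N)$. It is \emph{exact} if $U_Y=V/\tau$.
\end{definition}

Multipliers exist by compactness. The inner minimizers are unique, so the derivative of $D$ at $V$ in a direction $W$ is $\ip{W}{U_Y-V/\tau}_K$. A multiplier therefore satisfies
\begin{equation}\label{vi}
\ip{W-V}{U_Y-V/\tau}_K\le0\qquad(W\in B_\kappa).
\end{equation}

\begin{proposition}\label{step}
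\begin{enumerate}[label=(\alph*)]
\item The configuration $Y=\Psi_{\tau,\kappa}(X)$ does not depend on the choice of multiplier. The map $\Psi_{\tau,\kappa}$ is $(1-\theta)^{-1}$-Lipschitz and commutes with the diagonal action of $O(d)$.
\item The step is exact if $\|V\|_\infty<\kappa$. It is also exact if $\tau<\infty$ and $\tau\|U_Y\|_\infty\le\kappa$.
\item If the step is exact, then for every probability measure $\nu$ on $\Sp$, with $\infty\cdot0=0$,
$$W_2^2(\mu_X,\nu)+\tau\,TP_p(\nu)\ge\tfrac1N\|X-Y\|^2+\tau\,TP_p(\mu_Y)+\tfrac12W_2^2(\mu_Y,\nu).$$
So for $\tau<\infty$, $\mu_Y$ is the unique next step of the scheme. For $\tau=\infty$, it is the unique closest element of $\cT_p$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $(V,Y)$ and $(V',Y')$ come from $X$ and $X'$. Adding the two instances of \eqref{vi} gives $\ip{V-V'}{U_Y-U_{Y'}}_K\ge0$. Apply \eqref{strong} to $(V,x_i)$ with $z=y_i'$ and to $(V',x_i')$ with $z=y_i$, and sum. The result is
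$$(1-\theta)\|Y-Y'\|^2\le\ip{X-X'}{Y-Y'}-N\ip{V-V'}{U_Y-U_{Y'}}_K\le\|X-X'\|\,\|Y-Y'\|.$$
The case $X=X'$ shows that $Y$ is well defined. The construction is invariant under $O(d)$, so the map commutes with it.

(b) In the first case $V$ is an interior point of $B_\kappa$. In the second, take $W=\tau U_Y$ in \eqref{vi}.

(c) Integrating \eqref{strong} against an optimal coupling of $\mu_X$ and $\nu$ gives
$$W_2^2(\mu_X,\nu)+2\int V\,d(\nu-\mu_Y)\ge\tfrac1N\|X-Y\|^2+\tfrac12W_2^2(\mu_Y,\nu).$$
For $\tau<\infty$, the second term on the left is $2\tau\ip{U_Y}{U_\nu-U_Y}_K\le\tau\,TP_p(\nu)-\tau\,TP_p(\mu_Y)$. For $\tau=\infty$, exactness means that $\mu_Y$ is tight. We may then assume that $\nu$ is tight, and that term vanishes.
\end{proof}

\subsection{Lipschitz images of a random frame}\label{s:images}

Call a map $\Phi:\Sp^N\to\Sp^N$ \emph{admissible} if it is $2$-Lipschitz and commutes with $O(d)$. Each vector of $\Phi(X)$ then has law $\sigma$. In this section concentration takes the place of independence, as it does for random matrices in \cite{EK}.

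\begin{lemma}\label{sup}
Let $\Omega\subset\Sp^N$ be closed and $O(d)$-invariant, with $\Prob(\Omega)\ge\frac12$. Let $V_X\in\cH$ be defined for $X\in\Omega$. Suppose that $V_{QX}(Qz)=V_X(z)$ for $Q\in O(d)$, and that $\|V_X-V_{X'}\|_\infty\le L\|X-X'\|$. Then for $v\ge1$,
$$\Prob\big(X\in\Omega,\ \|V_X\|_\infty>CL\sqrt v\big)\le e^{-vd}.$$
\end{lemma}
\begin{proof}
By invariance, $\E[V_X(z)1_\Omega]$ does not depend on $z$. Integrating in $z$ shows that it is zero. Fix $z$ and extend $X\mapsto V_X(z)$ to an $L$-Lipschitz function $g$ on $\Sp^N$. By \eqref{conc},
$$\Prob(\Omega)\,|\E g|=|\E[(g-\E g)1_\Omega]|\le L,$$
and so $\Prob(X\in\Omega,\ |V_X(z)|>2L+u)\le2e^{-du^2/(4L^2)}$. By Lemma~\ref{bern}, there is a net of at most $C^d$ points on which every $|V|$, $V\in\cH$, attains at least half its maximum. A union bound over this net finishes the proof.
\end{proof}

For independent vectors, estimates of the following kind are known; see \cite{ACS}.

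\begin{proposition}\label{residual}
Let $\Phi$ be admissible, $Y=\Phi(X)$ and $v\ge1$. With probability at least $1-2e^{-vd}$,
$$\|U_Y\|_\infty\le Cv^{p/2}(1+\sqrt\alpha)/N.$$
\end{proposition}
\begin{proof}
Let $q=2p-2$ and $n_Y(z)=(\sum_i|\ip{y_i}{z}|^q)^{1/q}$. For fixed $z\in\Sp$ this is a $2$-Lipschitz function of $X$, with mean at most $C\alpha^{1/q}$ by \eqref{moments}. It is a seminorm in $z$. Hence \eqref{conc} and a $\frac12$-net show that
$$\Omega=\Big\{X:\max_{z\in\Sp}n_Y(z)\le b\Big\},\qquad b=C(\alpha^{1/q}+\sqrt v),$$
has probability at least $1-e^{-vd}$. For $X,X'\in\Omega$, the inequality $|s^p-t^p|\le p(|s|^{p-1}+|t|^{p-1})|s-t|$ and Cauchy--Schwarz give $\|U_Y-U_{Y'}\|_\infty\le4pb^{p-1}\|X-X'\|/N$. Now apply Lemma~\ref{sup}.
\end{proof}

\begin{definition}
A configuration $Y\in\Sp^N$ is \emph{$\eps$-nondegenerate} if $\|\nabla V\|_{L^2(\mu_Y)}\ge(1-\eps)\|\nabla V\|_{L^2(\sigma)}$ for all $V\in\cH$.
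\end{definition}

The space $\cH$ has dimension of order $d^p$, which is too large for a union bound. We avoid it by treating one rotational derivative at a time. The truncation in the proof is in the spirit of \cite{KM}.

\begin{proposition}\label{nondeg}
Let $\Phi$ be admissible, $0<\eps<1$ and $\alpha\ge C_\eps$. Then $Y=\Phi(X)$ is $\eps$-nondegenerate with probability at least $1-e^{-c_\eps N}$.
\end{proposition}
\begin{proof}
If $\chi:\Sp\to\R$ is $L\sqrt d$-Lipschitz, then $\int\chi\,d\mu_Y$ has mean $\int\chi\,d\sigma$ and is $2L\sqrt{d/N}$-Lipschitz in $X$. Therefore
\begin{equation}\label{avg}
\Prob\Big(\Big|\int\chi\,d(\mu_Y-\sigma)\Big|\ge u\Big)\le2e^{-Nu^2/(16L^2)}.
\end{equation}

Fix a form $F$ of degree $p$ with $\|F\|_{L^2(\sigma)}=1$. Let $m(x)=\sum_{j=0}^pd^{-j/2}|D^jF(x)|$, where $|D^jF|$ is the Hilbert--Schmidt norm of the $j$th Euclidean derivative. A form $G$ of degree $j$ satisfies $\int|DG|^2d\sigma\le(\omega_j+j^2)\int G^2d\sigma$. Iterating this gives $\|m\|_{L^2(\sigma)}\le C$. For $x,z\in\Sp$ and $t=\sqrt d\,|z-x|$, Taylor's formula gives
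\begin{equation}\label{taylor}
|F(z)|\le m(x)(1+t)^p,\qquad\text{and}\qquad|F(z)-F(x)|\le t\,m(x)\ \text{ if }t\le1.
\end{equation}

\emph{An upper bound.} The set $\Gamma=\{m\le2\|m\|_{L^2(\sigma)}\}$ has measure at least $\frac34$. Let $\psi(z)=1+\sqrt d\,\min_{x\in\Gamma}|z-x|$. This function equals $1$ on $\Gamma$ and has variance at most $2$, so $\int\psi\,d\sigma\le3$. By \eqref{taylor}, $|F|^{1/p}\le C\psi$. So by \eqref{avg}, outside an event of probability $2e^{-N/16}$,
\begin{equation}\label{upper}
Q(F):=\int|F|^{1/p}d\mu_Y\le C_1,
\end{equation}
where $C_1$ depends only on $p$.

\emph{A lower bound.} For $B\ge1\ge r>0$ let $\phi(s)=\min(s^2,B)$ and
$$\chi(x)=\min_{z\in\Sp}\Big(\phi(F(z))+\frac Br\sqrt d\,|x-z|\Big).$$
Then $\chi\le\phi(F)$, and $\chi$ is $(B/r)\sqrt d$-Lipschitz. If $\sqrt d\,|x-z|\ge r$, the bracket is at least $B$. Otherwise $F(z)^2\ge F(x)^2-2r|F(x)|m(x)$ by \eqref{taylor}. Hence
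$$\chi\ge\phi(F)-2r|F|m\ge F^2-\frac{F^4}{4B}-2r|F|m.$$
By \eqref{moments} we can choose $B$ and $r$, depending only on $p$ and $\eps$, so that $\int\chi\,d\sigma\ge1-\eps/3$. So by \eqref{avg}, outside an event of probability $2e^{-c_\eps N}$,
\begin{equation}\label{lower}
\int\phi(F)\,d\mu_Y\ge1-2\eps/3.
\end{equation}

\emph{Subspaces.} Let $\mathcal E$ be a space of forms of degree $p$ with $\dim\mathcal E\le2d^{p-1}$. Choose $\beta\le2^{-p}$ with $4BC_1\beta^{1/p}\le\eps/3$. If $\alpha\ge C_\eps$, then with probability at least $1-e^{-c_\eps N}$ both \eqref{upper} and \eqref{lower} hold on a $\beta$-net of the $L^2(\sigma)$ unit sphere of $\mathcal E$. The functional $Q$ is subadditive and homogeneous of degree $1/p$. Its maximum $Q^*$ on that sphere therefore satisfies $Q^*\le C_1+\beta^{1/p}Q^*$, so $Q^*\le2C_1$. Since $|\phi(s)-\phi(t)|\le2B|s-t|^{1/p}$, every $F$ on that sphere satisfies
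$$\int F^2d\mu_Y\ge\int\phi(F)\,d\mu_Y\ge1-2\eps/3-2B\beta^{1/p}Q^*\ge1-\eps.$$

\emph{Conclusion.} Regard $V\in\cH$ as a form of degree $p$ in the coordinates $z_1,\dots,z_d$. On $\Sp$, Lagrange's identity gives
$$|\nabla V|^2=\sum_{a<b}(z_a\partial_bV-z_b\partial_aV)^2.$$
The form in the term indexed by $(a,b)$ lies in $\mathcal E_{ab}=\{z_aG-z_bG':G,G'\text{ forms of degree }p-1\}$, and $\dim\mathcal E_{ab}\le2d^{p-1}$. Apply the preceding paragraph to these fewer than $d^2$ spaces and add the inequalities.
\end{proof}

We can now show that the multiplier is small, whatever the step size.

\begin{proposition}\label{mult}
Suppose that $\Phi$ and $\Psi_{\tau,\kappa}\circ\Phi$ are admissible, $v\ge1$ and $\alpha\ge Cv$. With probability at least $1-2e^{-vd}$, the multiplier $V$ for $\Phi(X)$ is unique and $\|V\|_\infty\le C\sqrt{v/\alpha}$.
\end{proposition}
\begin{proof}
Write $Z=\Phi(X)$ and $Y=\Psi_{\tau,\kappa}(Z)$. Let $\Omega$ be the closed invariant set on which $Y$ is $\frac12$-nondegenerate. By Proposition~\ref{nondeg}, $\Prob(\Omega)\ge1-e^{-vd}$. Take $X,X'\in\Omega$ and corresponding multipliers $V,V'$. By \eqref{euler} and Lemma~\ref{bern},
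$$|\nabla V(y_i)-\nabla V'(y_i')|\le|z_i-z_i'|+2|y_i-y_i'|,\qquad|\nabla V'(y_i')-\nabla V'(y_i)|\le|y_i-y_i'|.$$
Hence $\|\nabla(V-V')\|_{L^2(\mu_Y)}\le8\|X-X'\|/\sqrt N$. Nondegeneracy and \eqref{norms} give
$$\|V-V'\|_\infty\le\frac{16}{\sqrt{\lambda N}}\|X-X'\|\le C\alpha^{-1/2}\|X-X'\|.$$
In particular the multiplier is unique on $\Omega$, and so it transforms under $O(d)$ as Lemma~\ref{sup} requires. That lemma gives the bound.
\end{proof}

\subsection{Locating the closest tight $p$-frame}\label{s:closest}

\begin{theorem}\label{closest}
Let $N\ge Cd^{p-1}$. With probability at least $1-e^{-d}$, there is a unique closest element $\mu^*$ of $\cT_p$ to $\mu_X$. It has the form $\mu^*=\mu_Y$ with $N$ distinct unit vectors $y_i$, and $\max_i|x_i-y_i|\le C\alpha^{-1/2}$. Moreover,
\begin{equation}\label{pyth}
W_2^2(\mu_X,\nu)\ge W_2^2(\mu_X,\mu^*)+\tfrac12W_2^2(\mu^*,\nu)\qquad(\nu\in\cT_p).
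\end{equation}
\end{theorem}
\begin{proof}
The map $\Psi_{\infty,\kappa_0}$ is admissible by Proposition~\ref{step}(a). Apply Proposition~\ref{mult} with $\Phi$ the identity and $v=2$. It gives $\|V\|_\infty\le C\alpha^{-1/2}<\kappa_0$, so the step is exact. The assertions follow from Proposition~\ref{step}(c) and Lemma~\ref{prox}, since the $x_i$ are almost surely distinct.
\end{proof}

With fewer vectors there is no tight $p$-frame nearby, of any cardinality or with any weights.

\begin{theorem}\label{far}
Let $N\le d^{p-1}$. With probability at least $1-e^{-d}$,
$$\dist(\mu_X,\cT_p)^2\ge2-C\big(\alpha\log(e/\alpha)\big)^{1/(2p)}.$$
\end{theorem}
\begin{proof}
Let $R_i=\sum_{j\ne i}K(x_j,\cdot)=NU_X-K(x_i,\cdot)$. By Proposition~\ref{residual} and Lemma~\ref{bern}, all the $R_i$ are $C$-Lipschitz, outside an event of probability $2e^{-3d}$.

A random variable $\xi\ge0$ satisfies $\E e^{-t(\xi-\E\xi)}\le e^{t^2\E\xi^2/2}$ for $t\ge0$. Taking $\xi=\ip{x_j}{z}^p$ and using \eqref{moments}, we obtain
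$$\Prob(R_i(z)\le-u)\le e^{-cdu^2/\alpha}.$$
Take a union bound over the $N\le e^{pd}$ indices and over an $\alpha$-net of $\Sp$. With probability at least $1-e^{-d}$, it follows that $R_i\ge-C\eta$ on $\Sp$ for all $i$, where $\eta=\sqrt{\alpha\log(e/\alpha)}$. Since $b_0\le Cd^{-p/2}\le C\eta$, this gives
$$\ip{x_i}{z}^p\le NU_X(z)+C\eta\qquad\text{for all }i\text{ and all }z\in\Sp.$$
Let $\gamma$ couple $\mu_X$ with some $\nu\in\cT_p$. As $\int U_X\,d\nu=0$, we get $\int\ip{x}{z}^pd\gamma\le C\eta$. By Jensen's inequality, $\int|x-z|^2d\gamma=2-2\int\ip{x}{z}\,d\gamma\ge2-C\eta^{1/p}$.
\end{proof}

\subsection{Convergence of the scheme}\label{s:scheme}

We begin with a deterministic estimate for one step.

\begin{lemma}\label{descent}
Let $0<\eps\le\frac1{16}$ and $8p^2\kappa\le\eps$. Suppose that a restricted step with multiplier $V$ takes $X$ to a $3\eps$-nondegenerate $Y$. With $s=\|X-Y\|/\sqrt N$,
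$$\|U_X\|_K-\frac{\|V\|_K}\tau\ \ge\ (1-4\eps)\sqrt\lambda\,s\ \ge\ \frac\lambda2\|V\|_K.$$
\end{lemma}
\begin{proof}
By \eqref{euler}, nondegeneracy and \eqref{norms}, we have $s\ge\|\nabla V\|_{L^2(\mu_Y)}\ge(1-3\eps)\sqrt\lambda\,\|V\|_K$. This gives the second inequality. Next use \eqref{strong} with $z=x_i$, and then \eqref{vi} with $W=0$:
$$\ip{V}{U_X}_K\ge\ip{V}{U_Y}_K+(1-\eps)s^2\ge\frac{\|V\|_K^2}\tau+(1-4\eps)\sqrt\lambda\,s\,\|V\|_K.$$
Cauchy--Schwarz gives the first inequality if $V\ne0$. If $V=0$, then $s=0$ and it is trivial.
\end{proof}

For $0\le\tau<\infty$ put
$$\Lambda=1+\frac{\log d}{\log(2+\tau d^{1-p})}.$$
Thus $\Lambda\le C\log d$ for every $\tau$, and $\Lambda\le2$ for $\tau\ge d^p$. The length $\mathcal L$ of a trajectory is $N^{-1/2}\sum_n\|X^n-X^{n-1}\|$ for the scheme and $N^{-1/2}\int_0^\infty\|\dot X\|\,dt$ for the flow.

\begin{theorem}\label{scheme}
Let $0<\eps\le\frac1{16}$, $0\le\tau<\infty$ and $N\ge C_\eps\Lambda^2d^{p-1}$. The following hold with probability at least $1-e^{-d}$.
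\begin{enumerate}
\item If $\tau>0$, every step of the scheme is unique and has the form $M^n=\mu_{X^n}$ with $X^n\in\Sp^N$. Moreover, $TP_p(M^n)\le(1+\tau\lambda/2)^{-2n}\,TP_p(\mu_X)$.
\item If $\tau=0$, then $TP_p(\mu_{X(t)})\le e^{-\lambda t}\,TP_p(\mu_X)$.
\item In both cases, $\mathcal L\le(1-4\eps)^{-1}\sqrt{TP_p(\mu_X)/\lambda}$.
\end{enumerate}
In particular, the trajectory converges to a tight $p$-frame $\mu^\infty$ of $N$ unit vectors.
\end{theorem}
\begin{proof}
First let $\tau>0$. Put $\delta=\eps\sqrt\lambda/(3p^2)$. By Lemma~\ref{bern} and \eqref{norms}, moving each vector by at most $\delta$ increases the nondegeneracy parameter by at most $\eps$. Let $\kappa'=\min\{\eps/(8p^2),\delta/(4p)\}$. Fix $A=A(p,\eps)$ so large that, for all $d\ge2$,
$$d^{-A}\le\delta,\qquad2d^{-A}<\lambda\kappa',$$
and the last term in \eqref{small} below is at most $\frac12$. Let $n_0$ be the least integer with $(1+\tau\lambda/2)^{n_0}\ge d^A$.

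\emph{The first $n_0$ steps.} Set $\kappa=\eps/(8p^2n_0)$ and $X^n=\Psi_{\tau,\kappa}^n(X)$ for $n\le n_0$. Write $V^n$ for the multiplier of the step ending at $X^n$. Each map $X\mapsto X^n$ is admissible, because $(1-\eps/n_0)^{-n_0}\le2$. Each step moves each vector by at most $2p\kappa\le1/n_0$.

Let $I$ be the set of multiples of $\lfloor n_0d^{-A}\rfloor+1$ in $[0,n_0]$. Then $|I|\le d^A+1$. For each $n\le n_0$ there is $j\in I$ with $\max_i|x_i^n-x_i^j|\le d^{-A}$. Apply Propositions~\ref{residual} and~\ref{nondeg} to each $X^j$ with $j\in I$, taking $v=v(p,\eps)$ large enough to absorb the union bound. With probability at least $1-\frac12e^{-d}$, every $X^n$ with $n\le n_0$ is then $2\eps$-nondegenerate and satisfies
$$\|U_{X^n}\|_\infty\le C_\eps d^{1-p}\alpha^{-1/2}+pd^{-A}.$$

We claim that these steps are exact. If $\tau\le d^{p-1}$, then $\tau n_0\le CAd^{p-1}\log d$ and $\Lambda\ge c\log d$. Hence
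\begin{equation}\label{small}
\frac{\tau\|U_{X^n}\|_\infty}\kappa\le C_\eps\frac{\log d}{\sqrt\alpha}+\frac{CA}\eps\,d^{p-1-A}\log d.
\end{equation}
The right side is at most $1$ when $\alpha\ge C_\eps\Lambda^2$. If $\tau>d^{p-1}$, then $n_0\le CA\Lambda$. In this case apply Proposition~\ref{mult} to each of the $n_0$ steps. Outside a further event of probability $\frac12e^{-d}$, it gives $\|V^n\|_\infty\le C_\eps\alpha^{-1/2}<\kappa$ for all $n\le n_0$. In both cases Proposition~\ref{step}(b) proves the claim.

For an exact step ending at a $3\eps$-nondegenerate configuration, Lemma~\ref{descent} reads
\begin{equation}\label{telescope}
\|U_{X^{n-1}}\|_K-\|U_{X^n}\|_K\ge(1-4\eps)\sqrt{\lambda/N}\,\|X^n-X^{n-1}\|\ge\frac\lambda2\|V^n\|_K=\frac{\tau\lambda}2\|U_{X^n}\|_K.
\end{equation}
In particular, $\|U_{X^{n_0}}\|_K\le d^{-A}$.

\emph{The remaining steps.} For $n\ge n_0$ put $X^{n+1}=\Psi_{\tau,\kappa'}(X^n)$. Suppose inductively that the steps up to $n$ are exact and end at $3\eps$-nondegenerate configurations. By \eqref{telescope},
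$$\sum_{n_0<j\le n}\|V^j\|_\infty\le2d^{-A}/\lambda<\kappa'.$$
So each vector has moved by at most $2p\kappa'\le\delta/2$ since step $n_0$. The next step moves it by at most $\delta/2$. Thus $X^{n+1}$ is $3\eps$-nondegenerate. Lemma~\ref{descent} now gives $\|V^{n+1}\|_\infty\le2d^{-A}/\lambda<\kappa'$, so this step is exact as well.

By Proposition~\ref{step}(c), $(\mu_{X^n})$ is the unique solution of the scheme. The decay and length bounds follow from \eqref{telescope}, which holds for all $n$.

\emph{The flow.} Let $\Omega_\tau$ be the event just constructed. Since $\Lambda$ is largest at $\tau=0$, the hypothesis for $\tau=0$ gives $\Prob(\limsup_k\Omega_{1/k})\ge1-e^{-d}$. By \eqref{euler}, exact steps satisfy
$$x_i^n=x_i^{n-1}-\tau\nabla U_{X^n}(x_i^n)+O(\tau^2).$$
This is a consistent Euler scheme for the smooth equation \eqref{flow}. For $X\in\limsup_k\Omega_{1/k}$, a sequence of the discrete trajectories therefore converges to the flow, uniformly on bounded time intervals. The decay bound passes to the limit, and so does the length bound, by lower semicontinuity of length.
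\end{proof}

\subsection{The limit of the scheme and the closest frame}\label{s:main}

We now prove our main result. The measures $\mu^*$ and $\mu^\infty$ are those of Theorems~\ref{closest} and~\ref{scheme}; they are defined with probability tending to one.

\begin{theorem}\label{main}
Let $d\to\infty$, and let $N$ and $\tau\in[0,\infty)$ depend on $d$. All limits are in probability.
\begin{enumerate}[label=(\alph*)]
\item If $N/d^{p-1}\to\infty$, then
$$\dist(\mu_X,\cT_p)^2=(1+o(1))\,\frac{d^{p-1}}{p\cdot p!\;N}.$$
\item If $N/(\Lambda^2d^{p-1})\to\infty$, then
$$\frac{\mathcal L}{\dist(\mu_X,\cT_p)}\to1\qquad\text{and}\qquad\frac{W_2(\mu^\infty,\mu^*)}{\dist(\mu_X,\cT_p)}\to0.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Write $w=\dist(\mu_X,\cT_p)$ and $K_p=b_pZ_p$. Let $H=\frac1N\sum_iK_p(x_i,\cdot)$ be the component of $U_X$ in $\cH_p$. Both $K$ and $K_p$ are constant on the diagonal. Their values there, $1-b_0$ and $b_p\dim\cH_p$, are at most $1$ and tend to $1$. For either kernel $k$, the sum $\frac1N\sum_{i\ne j}k(x_i,x_j)$ has mean zero and variance at most $2\,\E\ip{x_1}{x_2}^{2p}\le Cd^{-p}$. Therefore
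\begin{equation}\label{energy}
N\,TP_p(\mu_X)\to1,\qquad N\|H\|_K^2=N\int H\,d\mu_X\to1.
\end{equation}

\emph{Upper bound.} Under the hypothesis of (b), Theorem~\ref{scheme} applies for every fixed $\eps$. With \eqref{energy} it gives
\begin{equation}\label{length}
w\le W_2(\mu_X,\mu^\infty)\le\mathcal L\le\frac{1+o(1)}{\sqrt{\lambda N}}.
\end{equation}
Choosing $\tau=d^p$ shows that the bound on $w$ holds under the hypothesis of (a) alone.

\emph{Lower bound.} We use $H$ as a test function. The gradient of $K_p(x_i,\cdot)$ vanishes at $x_i$. Given $x_i$, the other terms of $\nabla H(x_i)$ are independent and centered. For large $d$ we have $\lambda=b_p\omega_p$, and so
$$\E\|\nabla H\|_{L^2(\mu_X)}^2=\frac{N-1}{N^2}\,\omega_pb_p^2\dim\cH_p\le\frac\lambda N.$$
Thus $\xi=N\|\nabla H\|_{L^2(\mu_X)}^2/\lambda$ is nonnegative and has mean at most $1$. By Proposition~\ref{nondeg}, \eqref{norms} and \eqref{energy}, we have $\xi\ge1-o(1)$. It follows that $\E(\xi-1)_+\le\E(1-\xi)_+\to0$, so $\xi\to1$.

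Next,
$$H=\prod_{\ell=2,4,\dots,p-2}\frac{\Delta+\omega_\ell}{\omega_\ell-\omega_p}\;U_X.$$
Since $\omega_p-\omega_\ell\ge2d$, Lemma~\ref{bern} shows that each factor has norm at most $C$ on $(\cH,\|\cdot\|_\infty)$. By Proposition~\ref{residual}, $N\|H\|_\infty\le C\sqrt\alpha$ with probability tending to one.

Integrate the last inequality of Lemma~\ref{bern} against an optimal coupling of $\mu_X$ and $\mu^*$. Since $\int H\,d\mu^*=0$,
$$N\int H\,d\mu_X\le\sqrt{\xi\lambda N}\;w+C\sqrt\alpha\;w^2.$$
The left side tends to $1$. The last term tends to $0$, because $w^2\le C/\alpha$. Together with the upper bound, this gives $\lambda Nw^2\to1$. As $\lambda\sim p\cdot p!\,d^{1-p}$, part (a) follows.

Under the hypothesis of (b), all the quantities in \eqref{length} are now asymptotically equal. This is the first claim of (b). For the second, take $\nu=\mu^\infty$ in \eqref{pyth}:
$$W_2^2(\mu^*,\mu^\infty)\le2\big(W_2^2(\mu_X,\mu^\infty)-w^2\big)=o(w^2).$$
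\end{proof}

\subsection{Spherical designs and remaining questions}\label{s:end}

The vectors $\pm y_i$ of Theorem~\ref{closest} are almost surely distinct, by Lemma~\ref{prox}. They form an equal-weight spherical $(p+1)$-design with exactly $2N$ points, for every $N\ge Cd^{p-1}$. This is the order obtained with weights in \cite[Theorem 1.6]{Dil}. Smaller structured examples exist: for $p=4$ and $d$ a power of $4$, Kerdock codes give designs with $d(d+2)$ points (see \cite{Dil}). So tight $p$-frames of $N$ vectors can exist well below the scale $d^{p-1}$, but by Theorem~\ref{far} they are far from a typical frame.

Three questions are left open. We do not know whether the factor $\log^2d$ is needed for small steps and for the flow; it enters because our bound on the multipliers is summed over the first $n_0$ steps with no decay. We do not know whether there is a critical value of $\alpha$ below which the closest tight $p$-frame must split the vectors. Finally, Theorem~\ref{far} shows that for $\alpha\to0$ the flow cannot reach a tight $p$-frame near its starting point, but it does not exclude convergence to a distant one.

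\end{document}
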